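# A Second-order Stein Effect for Causal Effect Estimators in Binary V-structures

Claude

*Autonomous unpublished manuscript*

## Abstract

In a binary v-structure $X\to Y\leftarrow Z$, the effect of $X$ on $Y$ can be estimated from raw conditionals or by marginalising over $Z$. Marginalisation is asymptotically efficient, but Kuipers and Moffa showed that it loses at order $N^{-2}$ when the edge $Z\to Y$ is weak. We ask where any estimator can beat marginalisation at this order while having, locally uniformly in the parameters, no larger mean squared error up to $o(N^{-2})$. For fixed sizes of the exposure groups, with gains averaged along arcs of least favourable curves, we give a complete answer. If the exposed fraction is not one half, an improvement is possible exactly when the edge is present. At one half there are two further explicit exceptions. The improvement is local to a chosen arc, and it is a Stein effect, although the target is scalar and there is only one binary covariate. It persists for random group sizes. In that setting we also prove that no estimator, biased or not, matches the better of the two classical estimators locally uniformly to order $N^{-2}$.

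## 1 Introduction

A causal diagram often allows several valid adjustment sets, and the choice between them affects precision. At leading order in the sample size $N$, the best set can be read from the graph, for linear models (Henckel et al., 2022) and for non-parametric estimators (Rotnitzky and Smucler, 2020).

Kuipers and Moffa (2020) examined the next order for the binary v-structure $X\to Y\leftarrow Z$. They compared the difference of raw conditionals $R$ with the marginalisation, or post-stratified, estimator $M$. The graphical criterion favours $M$, but $R$ is better by a term of order $N^{-2}$ when the effect of $Z$ lies below a threshold of order $N^{-1/2}$. Other refined comparisons cover post-stratification (Miratrix et al., 2013), adjustment sets in linear Gaussian models (Rutsch et al., 2025), and regression with and without interactions (Kelley and Wager, 2026). These works compare specified estimators, and so leave open what a different estimator could achieve.

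Shrinkage is the natural source of further gains. In Gaussian regression with random covariates, least squares for the intercept is inadmissible with at least two covariates of known mean (Brown, 1990). The coefficient of a randomised treatment can be improved without bias when there are at least three covariates (Spiess, 2017). A single binary covariate falls below both thresholds. The classical theory of second-order admissibility (Ghosh and Sinha, 1981) considers smooth corrections $M+d(\hat\theta)/N$, and we will see that these also give no improvement on $M$.

Here we allow all estimators, and ask only that they lose nothing against $M$ at order $N^{-2}$, uniformly on compact parameter sets. One might expect any remaining gains to lie where the edge $Z\to Y$ is absent, since that is where $R$ wins. The opposite is true. For fixed group sizes, and with gains averaged along arcs as explained in Section 2.2, Theorem 1 shows that nothing can be gained when the edge is absent. When it is present, $M$ can be improved, apart from two symmetric families with equal group sizes. To our knowledge neither half of this dichotomy was known.

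For random group sizes, as in Kuipers and Moffa (2020), the improvement persists. Theorem 2 gives an averaged form of the lower bound for that setting. It implies that no use of the data reproduces the performance obtained by knowing on which side of their threshold we are.

## 2 Causal Estimates and their Gains

Write $p_x=p(X=x)$, $r_z=p(Z=z)$ and $\mu_{xz}=p(Y=1\mid X=x,Z=z)$, with $X$ and $Z$ independent. The parameter is $\theta=(p_1,r_1,\mu)\in\Theta=(0,1)^6$, and the causal effect is
$$F=r_0\tau_0+r_1\tau_1,\qquad \tau_z=\mu_{1z}-\mu_{0z}.$$
In the *random design* we observe $N$ independent units. In the *fixed design* $Np_1$ is an integer and exactly $Np_x$ units have $X=x$. Conditioning the random design on its group sizes gives a fixed design.

Hats denote empirical versions, and $n_{xz}$ counts the units with $X=x$ and $Z=z$. The proportion in an empty group is set to $\frac12$. The two classical estimators are
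$$R=\hat p(Y=1\mid X=1)-\hat p(Y=1\mid X=0),\qquad M=\sum_z\hat r_z(\hat\mu_{1z}-\hat\mu_{0z}).$$
Their biases are exponentially small. Throughout, error terms are uniform on compact subsets of $\Theta$, and $C$ denotes a constant which may change between occurrences.

### 2.1 Safe Estimators

An estimator $T$ is any sequence of real functions of the data. Its mean squared error and its *gain* over $M$ are
$$L[T]=E(T-F)^2,\qquad G_N(\theta)=N^2\big(L[M]-L[T]\big).$$
We call $T$ *safe* in a given design if
$$\liminf_{N\to\infty}\ \inf_{\theta\in K}G_N(\theta)\ge0\quad\text{for every compact }K\subset\Theta .$$
In the fixed design, parameters at which we evaluate $G_N$ are always understood to have $Np_1$ an integer.

### 2.2 Least Favourable Curves

Let $\eta_{xz}=\operatorname{logit}\mu_{xz}$, and let $\beta_x=\eta_{x1}-\eta_{x0}$ be the log odds ratios of the edge $Z\to Y$. We use the coordinates $p_1$ and
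$$s=p_1\eta_{10},\qquad \xi_z=p_1\eta_{1z}+p_0\eta_{0z}\quad(z=0,1),\qquad \omega=p_1^2\beta_1-p_0^2\beta_0,$$
$$\xi_2=\operatorname{logit}r_1+\sum_xp_x\log\frac{1-\mu_{x1}}{1-\mu_{x0}} .$$
Given $p_1$, the pair $(s,\xi_0)$ determines $\eta_{10}$ and $\eta_{00}$. The pair $(\xi_1-\xi_0,\omega)$ determines $\beta$, and then $\xi_2$ determines $r_1$. So $(s,\xi,\omega,p_1)$ maps $\Theta$ diffeomorphically onto $\mathbb R^5\times(0,1)$.

Let $\theta(t)$ be obtained from $\theta$ by adding $t$ to $s$ and keeping $(\xi,\omega,p_1)$ fixed. In terms of $(p_1,r_1,\eta)$, the derivative along these curves is
$$\partial_s=\frac{v_1}{p_1}-\frac{v_0}{p_0}+(\tau_1-\tau_0)v_r,\qquad v_x=\sum_z\frac{\partial}{\partial\eta_{xz}},\quad v_r=\frac{\partial}{\partial\operatorname{logit}r_1}.\tag{1}$$
The score in this direction is the efficient influence function of $F$. The curves are therefore universal least favourable submodels in the sense of van der Laan and Gruber (2016).

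We measure gains along arcs of these curves because a gain at a single point says nothing about $M$. For example, consider the Hodges-type estimator $M-N^{-3/2}\tanh(\sqrt NM)$. The central limit theorem and Gaussian integration by parts give
$$G_N=2\sigma^2E\operatorname{sech}^2(\sqrt NF+\sigma\mathcal N)+o(1),$$
where $\mathcal N$ is standard normal and $\sigma^2$ is the asymptotic variance of $M$. This estimator is safe and gains wherever $F=0$, yet it differs from $M$ by $o(1/N)$. The same device works for a binomial proportion. Averaging along an arc removes such spikes.

### 2.3 The Error of Marginalisation

Let $\ell$ be the log-likelihood and $\hat\delta$ the sample correlation of $X$ and $Z$, taken as zero if undefined. The chance imbalance between the groups is $U=\sqrt N\hat\delta$. Define the vector field
$$u=\sqrt{p_0p_1r_0r_1}\sum_{x,z}\frac{(-1)^z}{p_x^2r_z}\frac{\partial}{\partial\eta_{xz}} .$$
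It leaves $\omega$ and $p_1$ unchanged. Applying it to the other coordinates gives $u=a\cdot\nabla_\xi+c\,\partial_s$, where $c(\theta)$ is smooth and
$$a(\theta)=\frac{(r_1,\ -r_0,\ r_1m_0+r_0m_1)^\top}{\sqrt{p_0p_1r_0r_1}},\qquad m_z=p_0\mu_{1z}+p_1\mu_{0z}.\tag{2}$$

**Lemma 1.** *In the fixed design,*
$$N(M-F)=\partial_s\ell+W,\qquad W=UN^{-1/2}\,u\ell+o(1),\tag{3}$$
*where the remainder tends to zero in $L^4$. Moreover $EU^2=1+o(1)$, $EW^4=O(1)$ and*
$$EW^2=\kappa(\theta)+o(1),\qquad \kappa=p_0p_1r_0r_1\sum_{x,z}\frac{\mu_{xz}(1-\mu_{xz})}{p_x^3r_z}.$$

**Proof.** The score for $\eta_{xz}$ is $S_{xz}=n_{xz}(\hat\mu_{xz}-\mu_{xz})$, and $\partial_s\log r_z=\tau_z-F$. Hence
$$\partial_s\ell=\sum_z\left\{N\hat r_z(\tau_z-F)+\frac{S_{1z}}{p_1}-\frac{S_{0z}}{p_0}\right\}.$$
Subtracting this from $N(M-F)$ leaves exactly
$$W=\Delta\sum_{x,z}\frac{(-1)^z}{p_x}(\hat\mu_{xz}-\mu_{xz}),\qquad \Delta=\sum_i(X_i-p_1)Z_i=U\sqrt{Np_0p_1\hat r_0\hat r_1}.$$
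Outside an event of exponentially small probability, every $n_{xz}$ is at least half its mean. That event is negligible because all variables are polynomially bounded. The variables $U$ and $N^{-1/2}S_{xz}$ have bounded moments of every order. We may therefore write $\hat\mu_{xz}-\mu_{xz}=S_{xz}/n_{xz}$ and replace $n_{xz}/N$ and $\hat r_z$ by their means, which gives (3).

The variable $\Delta$ has mean zero and variance $Np_0p_1r_0r_1$. It is uncorrelated with the $S_{xz}$, which are mutually uncorrelated with variances $Np_xr_z\mu_{xz}(1-\mu_{xz})$. The remaining claims follow from the central limit theorem and the moment bounds. ∎

For any estimator put $\Phi=N(T-M)$. Since $E[\Phi\,\partial_s\ell]=\partial_sE\Phi$, we obtain the exact identity
$$-G_N=E\Phi^2+2\,\partial_sE\Phi+2E[\Phi W].\tag{4}$$

**Smooth Corrections.** For $\Phi=d(\hat\theta)$ with $d$ bounded and smooth, (4) and the delta method give $G_N\to-d^2-2\partial_sd$. The only bounded solution of $d^2+2d'\le0$ on the whole line is zero. Corrections of this kind therefore never improve $M$ safely.

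## 3 Where Marginalisation Can Be Improved

Let $\lambda_{xz}=p(Y=X\mid X=x,Z=z)$, so that $\lambda_{1z}=\mu_{1z}$ and $\lambda_{0z}=1-\mu_{0z}$. We call $\theta$ *exceptional* in any of the following cases:

1. The edge $Z\to Y$ is absent, that is, $\lambda_{xz}$ depends only on $x$.
2. We have $p_1=\frac12$, and $\lambda_{xz}$ depends only on $z$.
3. We have $p_1=\frac12$, and $\lambda_{xz}$ depends only on whether $x=z$.

**Theorem 1.** *Let $\theta^*\in\Theta$ and $l>0$.*

*(a) If $\theta^*$ is not exceptional, there is an estimator $T$ with $|T-M|\le C/N$ which is safe in both designs. In both designs it satisfies*
$$\liminf_{N\to\infty}\ \inf_{|t|\le l}G_N(\theta_N(t))>0$$
*for every sequence $\theta_N=\theta^*+O(N^{-1/2})$.*

*(b) If $\theta^*$ is exceptional and $T$ is any estimator which is safe in the fixed design, then in that design*
$$\int_{-l}^{l}|G_N(\theta_N(t))|\,dt\to0,\qquad \int_{-l}^{l}N\,E_{\theta_N(t)}|T-M|\,dt\to0$$
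*for every sequence $\theta_N=\theta^*+O(N^{-1/2})$.*

Part (a) also holds with variances in place of mean squared errors, since the bias of $M$ is exponentially small.

For the rest of this section we subtract constants from $(s,\xi,\omega)$ so that they vanish at $\theta^*$. We write $a(s)$, $c(s)$ and $\kappa(s)$ for the values at $\theta^*(s)$. The two parts of the theorem are separated by the following fact, proved in Appendix A.

**Lemma 2.** *If $\theta^*$ is exceptional, all the vectors $a(s)$ lie in one two-dimensional subspace. Otherwise they span $\mathbb R^3$ as $s$ ranges over any open interval.*

The idea of the construction is as follows. By (3), the imbalance multiplies the estimation error in just one direction of the nuisance parameter $\xi$, namely $a(s)$. One direction is too few for Stein shrinkage. However, the term $\partial_sE\Phi$ in (4) lets a bias of order $1/N$ move risk along the curve. We can thus pool the directions met at different values of $s$, and three independent ones suffice.

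### 3.1 The Construction

Let $\chi:\mathbb R^6\to[0,1]$ be smooth, compactly supported and equal to one near the origin. Let $f(s,y,U)$ be a bounded smooth function on $\mathbb R\times\mathbb R^3\times\mathbb R$, with bounded derivatives of every order, which vanishes for large $|s|$. Set
$$T=M+\frac1N\,\chi\big(N^{1/4}(\hat\xi,\hat\omega,\hat\delta,\hat p_1-p_1^*)\big)\,f(\hat s,\sqrt N\hat\xi,U),\tag{5}$$
with $T=M$ if any of the eight cell counts is zero.

Let $\Omega(\theta)$ be the asymptotic covariance matrix of $\sqrt N\hat\xi$ in the fixed design, which is smooth in $\theta$. A dot denotes $\partial_s$, and a colon denotes the entrywise inner product of matrices. Appendix B proves the following expansion.

**Lemma 3.** *In the fixed design, the estimator (5) satisfies*
$$-G_N(\theta)=\chi_N^2\,\mathbb E[f^2]+\chi_N\,\mathbb E\big[2\partial_sf+2U\,a(\theta)\cdot\nabla_yf+\dot\Omega:\nabla_y^2f\big]+o(1).\tag{6}$$
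*Here $\chi_N=\chi(N^{1/4}(\xi,\omega,0,p_1-p_1^*))$. Under $\mathbb E$, the arguments $y\sim\mathcal N(\sqrt N\xi,\Omega)$ and $U\sim\mathcal N(0,1)$ are independent, and $s$ is the coordinate of $\theta$.*

**Pooling the Directions.** Suppose that $\theta^*$ is not exceptional. Take a smooth even probability density $\varphi$ which is positive exactly on $(-2l,2l)$ and non-increasing in $|s|$. By Lemma 2 the matrix $A=\int\varphi\,aa^\top ds$ is invertible. Define
$$H(s)=\int_{-\infty}^s\varphi(t)\big\{I-A^{-1}a(t)a(t)^\top\big\}\,dt .$$
The integral over the whole line is zero. Integrating from the nearer end of the support of $\varphi$ therefore gives $\|H(s)\|\le C\varphi(s)$.

For $\rho\ge1$ we take the shrinkage field of Stein (1956),
$$\gamma(y)=-k(y)\,y,\qquad k(y)=\frac1{\rho^2+|y|^2},$$
and put
$$g(s,y)=\varphi(s)\,\big(A^{-1}a(s)\big)\cdot\gamma(y),\qquad b(s,y)=\sum_{i,j}H_{ij}(s)\,\partial_j\gamma_i(y).$$
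The function $b$ plays the role of a corrector in homogenisation (Bensoussan et al., 1978). It is chosen so that the terms containing $A^{-1}$ cancel:
$$\partial_sb+a(s)\cdot\nabla_yg=\varphi\operatorname{div}\gamma=\varphi\,(-3k+2k^2|y|^2)\le-\varphi k.\tag{7}$$
We have $|\gamma|^2\le k\le\rho^{-2}$, $\|\nabla\gamma\|\le Ck$ and $\|\nabla^3\gamma\|\le Ck^2$. Hence, with constants independent of $\rho$,
$$b^2+eg^2\le C\varphi k,\qquad\|\nabla_y^2b\|\le C\rho^{-2}\varphi k.\tag{8}$$

**Proof of Theorem 1(a).** In (5) choose
$$f(s,y,U)=\varepsilon\big\{b(s,y)+\sqrt e\,g(s,y)\sin U\big\}.$$
For a standard normal $U$ we have $\mathbb E\sin U=0$ and $\mathbb E[U\sin U]=e^{-1/2}$.

The leading terms of (6) vanish unless $\chi_N\neq0$ and $|s|\le2l$. In that case $\theta$ is within $O(N^{-1/4})$ of $\theta^*(s)$. So $\dot\Omega$ is bounded there, and replacing $a(\theta)$ by $a(s)$ costs $o(1)$. Equations (6)–(8) give
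$$G_N(\theta)\ge\varepsilon\,(2-C\varepsilon-C\rho^{-2})\,\chi_N\,\varphi(s)\,\mathbb Ek(y)-o(1).$$
Fix $\varepsilon>0$ small and $\rho$ large so that the bracket is at least one. Jensen's inequality then yields
$$G_N(\theta)\ge\frac{\varepsilon\,\chi_N\,\varphi(s)}{\rho^2+\operatorname{tr}\Omega+N|\xi|^2}-o(1).\tag{9}$$
Thus $T$ is safe in the fixed design. Within $O(N^{-1/2})$ of the arc $\{\theta^*(t):|t|\le l\}$, we have $\chi_N=1$ for large $N$, the denominator is bounded, and $\varphi(s)$ is bounded away from zero. This proves the gain.

In the random design, the gain is the expectation of the fixed-design gain with $\hat p_1$ in place of $p_1$. Values of $\hat p_1$ outside a fixed small neighbourhood of $p_1$ contribute an exponentially small amount, because $T$ is bounded. So (9) again shows that $T$ is safe. With probability at least $\frac34$ we have $|\hat p_1-p_1|\le N^{-1/2}$. On this event a parameter within $O(N^{-1/2})$ of the arc stays so after the replacement, and the gain follows. ∎

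### 3.2 The Lower Bound

We use the method of Blyth (1951), with weights suggested by the link between admissibility and recurrence (Brown, 1971). One obstacle needs care. A plane of nuisance directions together with the coordinate $s$ is still three-dimensional, so the usual logarithmic weights fail. We overcome this by using the exponential decay of $\kappa$ along the curve.

**Proof of Theorem 1(b).** Let $\Pi$ be a two-dimensional subspace containing every $a(s)$.

Along the curve, $\beta_0,\beta_1$ and $\xi_2$ are constant, and $|\log\{(1-\mu_{x1})/(1-\mu_{x0})\}|\le|\beta_x|$. So $r_1$ stays bounded away from zero and one. Also $\mu_{xz}(1-\mu_{xz})\le e^{-|\eta_{xz}|}$ and $|\eta_{xz}|\ge|s|-C$. Therefore
$$|a(s)|\le C,\qquad\kappa(s)\le Ce^{-|s|}\qquad(s\in\mathbb R).\tag{10}$$

For $(s,y)\in\mathbb R\times\Pi$, consider the parameter with coordinates $s$, $\xi=y/\sqrt N$, $\omega=0$ and the same $p_1$ as $\theta_N$. Expectations are taken at this parameter unless marked otherwise. By Lemma 1, uniformly for bounded $(s,y)$,
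$$W=U\big\{a(s)\cdot\nabla_y+N^{-1/2}c(s)\,\partial_s\big\}\ell+o(1)\quad\text{in }L^2.\tag{11}$$

**The Weights.** Fix $B\ge1$. Let $\psi(y)=1$ for $|y|\le e$, and $\psi(y)=(1-B^{-1}\log\log|y|)_+$ otherwise. Let $\psi_s$ be the minimum of $\psi$ and the value of $\psi$ at radius $e^{|s|/4}$.

The gradient of $\psi_s$ vanishes unless $|s|<4\log|y|$, so
$$\iint|\nabla_y\psi_s|^2\,dy\,ds=8\int_\Pi|\nabla\psi|^2\log|y|\,dy=\frac{16\pi}{B}.\tag{12}$$
The difference $\psi^2-\psi_s^2$ lies between $0$ and $|s|/B$, and is supported on a disc of area $\pi e^{|s|/2}$. By (10),
$$\iint(\psi^2-\psi_s^2)\,\kappa(s)\,dy\,ds\le\frac CB.\tag{13}$$
Finally choose a compactly supported Lipschitz function $j:\mathbb R\to[0,1]$, equal to one on $[-l,l]$, which falls so slowly that
$$\int j'^2\,ds\int\psi^2\,dy\le\frac1B.\tag{14}$$
Put $\|\Phi\|^2=\iint j^2\psi^2E\Phi^2$, which is finite since the sample space is finite. Below, $N\to\infty$ with the weights fixed, and $C$ does not depend on $B$.

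**The Cross Terms.** We bound three integrals. Integration by parts in $s$, the Cauchy–Schwarz inequality and (14) give
$$\Big|\iint j^2\psi^2\,\partial_sE\Phi\Big|\le2B^{-1/2}\|\Phi\|.$$
The Cauchy–Schwarz inequality, Lemma 1 and (13) give
$$\Big|\iint j^2(\psi^2-\psi_s^2)E[\Phi W]\Big|\le\big(CB^{-1/2}+o(1)\big)\|\Phi\|.$$
For the remaining part we use (11). As $\Phi U$ is a statistic, its expectation against a score is a derivative of $E[\Phi U]$. Integrating by parts,
$$\iint j^2\psi_s^2E[\Phi W]=-\iint\Big\{2j^2\psi_s\,a\cdot\nabla_y\psi_s+N^{-1/2}\partial_s(cj^2\psi_s^2)\Big\}E[\Phi U]+o(1)\|\Phi\|.$$
For fixed weights, $|\partial_s(cj^2\psi_s^2)|$ is at most a constant times $j\psi$, so that term contributes $o(1)\|\Phi\|$. By $\psi_s\le\psi$, (10), (12) and $EU^2\to1$, the first term is at most $(CB^{-1/2}+o(1))\|\Phi\|$ in absolute value.

Now integrate (4) against $j^2\psi^2$. Since $T$ is safe,
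$$\|\Phi\|^2\le\big(CB^{-1/2}+o(1)\big)\|\Phi\|+o(1),$$
and so $\limsup\|\Phi\|^2\le C/B$. As $B$ and $l$ were arbitrary,
$$\int_{|s|\le l}\int_{|y|\le1}E\Phi^2\,dy\,ds\to0\quad\text{for every }l.\tag{15}$$

**Passing to a Single Curve.** Let $E'$ and $W'$ refer to the point with coordinate $s$ on the curve through $\theta_N$. For bounded $s$ and $|y|\le1$, this point has the same group sizes as the parameter indexed by $(s,y)$, and lies within $O(N^{-1/2})$ of it. Their likelihood ratio $\Lambda$ therefore satisfies $E'\Lambda^2=E\Lambda^3\le(1+C/N)^N=O(1)$. Applying the Cauchy–Schwarz inequality twice,
$$E'\big[|\Phi|(1+|W'|)\big]\le(E\Phi^2)^{1/2}\,(E'\Lambda^2)^{1/4}\,\big(E'(1+|W'|)^4\big)^{1/4}\le C(E\Phi^2)^{1/2}.\tag{16}$$
By (15), the integral of the left side over any bounded interval of $s$ tends to zero. Since $s-t=O(N^{-1/2})$ on this curve, the second claim of (b) follows.

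For a smooth compactly supported $w\ge0$, integrating (4) along the curve gives
$$\int wG_N\,ds\le2\int|\dot w|\,E'|\Phi|\,ds+2\int w\,E'|\Phi W'|\,ds\to0 .$$
Safety gives $G_N\ge-o(1)$ on the support of $w$. Hence $\int w|G_N|\,ds\to0$, which proves the first claim. ∎

## 4 Implications for Choosing the Adjustment Set

We now return to the random design. Kuipers and Moffa (2020, Section 3) show that when the edge is absent
$$N^2\big(L[M]-L[R]\big)\to\frac{\mu_{10}(1-\mu_{10})p_0}{p_1^2}+\frac{\mu_{00}(1-\mu_{00})p_1}{p_0^2}>0,\tag{17}$$
which is the value of $\kappa$ there. They also compare their threshold with those at which the AIC and BIC detect the edge. We show that, on average over the other parameters, a safe estimator can collect no part of the advantage (17). This covers every rule for learning the edge or averaging over its presence.

Write $\theta[\nu,\beta]$ for the parameter with $\nu=(p_1,r_1,\mu_{00},\mu_{10})$ and log odds ratios $\beta=(\beta_0,\beta_1)$.

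**Theorem 2.** *In the random design, every safe estimator satisfies*
$$\int_K\big|G_N(\theta[\nu,\beta/\sqrt N])\big|\,d\nu\to0$$
*for each compact $K\subset(0,1)^4$ and each $\beta\in\mathbb R^2$. Consequently there are a compact $K'\subset\Theta$ and $c_0>0$ such that, for all large $N$,*
$$\inf_T\ \sup_{\theta\in K'}\Big\{L[T]-\min\big(L[R],L[M]\big)\Big\}\ge\frac{c_0}{N^2},$$
*where the infimum is over all estimators.*

**Proof.** Apply the exact decomposition in Lemma 1 conditionally on the group sizes. With (1), it reads
$$N(M-F)=\frac{v_1\ell}{\hat p_1}-\frac{v_0\ell}{\hat p_0}+(\tau_1-\tau_0)\,v_r\ell+W.$$
On the exponentially rare event that a group is empty, replace its $\hat p_x$ by $1/N$ and define $W$ by this equation. Then $1/\hat p_x\to1/p_x$ in every $L^q$, and the approximation of $W$ in (3) and the moment statements of Lemma 1 remain valid. The analogue of (4) is
$$-G_N=E\Phi^2+2\Big\{v_1E[\Phi/\hat p_1]-v_0E[\Phi/\hat p_0]+(\tau_1-\tau_0)\,v_rE\Phi\Big\}+2E[\Phi W].\tag{18}$$

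Consider the surface $\beta_x=y/(p_x^2\sqrt N)$, $y\in\mathbb R$. We give it coordinates $(s,t,y)$, with $s$ and $\xi_0$ as in Section 2.2 and $t=(\xi_0,\operatorname{logit}r_1,\operatorname{logit}p_1)$. The fields $v_0,v_1,v_r,u$ are tangent to it. In these coordinates,
$$v_1=p_1\Big(\frac{\partial}{\partial s}+\frac{\partial}{\partial\xi_0}\Big),\qquad v_0=p_0\frac{\partial}{\partial\xi_0},\qquad N^{-1/2}u=-\sqrt{\frac{p_0p_1}{r_0r_1}}\,\frac{\partial}{\partial y}+N^{-1/2}\tilde u .$$
Here $\tilde u$ acts only on $(s,\xi_0)$, with coefficients depending only on $(p_1,r_1)$.

Take a weight $w=j(t)^2\psi(s,y)^2$, with $j$ and $\psi$ Lipschitz and compactly supported, and put $\|\Phi\|^2=\int wE\Phi^2$. We have $|\nabla w|\le C\sqrt w$. Also $\tau_1-\tau_0$ is $O(N^{-1/2})$ on the support of $w$ and does not depend on $r_1$. After integration by parts against $w$, the two cross terms of (18) therefore sum to
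$$-2\int\frac{\partial w}{\partial s}E\Phi+2\int\sqrt{\frac{p_0p_1}{r_0r_1}}\,\frac{\partial w}{\partial y}E[\Phi U]+o(1)\|\Phi\| .$$
As in Section 3.2, safety gives $\limsup\|\Phi\|^2\le C\iint|\nabla\psi|^2$, with $C$ depending only on $j$.

Choose $\psi$ to be $1-B^{-1}\log(|(s,y)|/l)$, clipped to $[0,1]$. Then $\iint|\nabla\psi|^2=2\pi/B$. Since $B$, $l$ and $j$ are arbitrary, the integral of $E\Phi^2$ over every bounded set of $(s,t,y)$ tends to zero.

The parameter $\theta[\nu,\beta/\sqrt N]$ is within $O(N^{-1/2})$ of the points of the surface with the same $\nu$ and $|y|\le1$. The argument of (16) shows that, at this parameter,
$$E\big[|\Phi|(1+|W|+1/\hat p_0+1/\hat p_1)\big]$$
has vanishing integral over compact sets of $\nu$. The fields $v_0,v_1,v_r$ keep $\beta$ fixed. So we may integrate (18) by parts against a smooth non-negative cutoff in $\nu$, and the integral of $G_N$ against it is at most $o(1)$. Together with safety, this proves the first claim.

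Suppose the second claim fails, and take increasing compact sets $K_i$ whose interiors cover $\Theta$. There are then sample sizes $N_1<N_2<\cdots$ and estimators whose error on $K_i$ is at most $\min(L[R],L[M])+1/(iN_i^2)$. Use these at the sizes $N_i$, and use $M$ at all other sizes. The resulting estimator is safe. By (17) and Fatou's lemma, its integrated absolute gain at $\beta=0$, over a compact box of $\nu$, is bounded away from zero along $N_i$. This contradicts the first claim. ∎

## 5 Discussion

The advantage of raw conditioning for weak edges cannot be obtained safely. Any estimator which collects a fixed share of it, on average over the other parameters, must lose at order $N^{-2}$ somewhere for infinitely many $N$. Nevertheless, marginalisation can be improved safely along arcs through almost every parameter. For fixed group sizes with $p_1\ne\frac12$, the criterion is once again graphical: such an improvement exists exactly when the edge $Z\to Y$ is present.

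The relevant dimension for this Stein effect is that of the span of $a(s)$ along a least favourable curve, which can exceed the number of covariates. Smooth corrections $d(\hat\theta)/N$ cannot exploit it, because the improving estimator has to vary on the scale $N^{-1/2}$ and respond to the chance imbalance.

The construction is an existence result. It requires an arc to be chosen in advance, its gain is established only within $O(N^{-1/2})$ of that arc, and we have not optimised the constant. For random group sizes our lower bound averages over the parameters $\nu$, and we leave open whether individual exceptional curves can be improved in that design. The analogous span for larger graphs also remains to be determined.

## Appendix A. The span of the nuisance directions

We prove Lemma 2. Along the curve through $\theta^*$, Equation (1) gives
$$\operatorname{logit}\lambda_{xz}(s)=\operatorname{logit}\lambda^*_{xz}+\frac{s}{p_x},\qquad \frac{d}{ds}\log\frac{r_1}{r_0}=\sum_x(\lambda_{x1}-\lambda_{x0}).\tag{19}$$

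**Exceptional Parameters.** Each of the three conditions is preserved along the curve. In cases 1 and 3 the sum in (19) vanishes, so $r_1$ is constant and the first two components of (2) are proportional. In case 2 we have $m_0=m_1=\frac12$, so the third component is half the difference of the first two.

**The Converse.** The components of $a(s)$ are real analytic, so a linear relation on an interval holds on the whole line. Such a relation can be written as
$$\frac{r_1}{r_0}\,(\alpha_0+\alpha_2m_0)=\alpha_1-\alpha_2m_1,\qquad(\alpha_0,\alpha_1,\alpha_2)\ne0 .$$

Suppose first that $\alpha_0+\alpha_2m_0$ vanishes identically. Then so does the right side, which forces $\alpha_2\neq0$, and both $m_z$ are constant. Their limits as $s\to+\infty$ and $s\to-\infty$ are $p_0$ and $p_1$. Hence $p_1=\frac12$ and $m_0=m_1=\frac12$, which is case 2.

Otherwise $r_1/r_0$ extends to a meromorphic function on $\mathbb C$, since the $m_z$ do. Its logarithmic derivative, the sum in (19), then has only integer residues. The function $\lambda_{xz}$ has simple poles of residue $p_x$ at
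$$s=p_x\big\{-\operatorname{logit}\lambda^*_{xz}+i\pi(2n+1)\big\},\qquad n\in\mathbb Z .$$

If $p_1\ne\frac12$, take the $x$ with the smaller $p_x$. Only its two terms have poles at height $\pi p_x$, with residues $p_x$ and $-p_x$ in (19). These poles must coincide, so $\lambda^*_{x0}=\lambda^*_{x1}$ and the two terms cancel identically. The same argument then applies to the other value of $x$, and we obtain case 1.

If $p_1=\frac12$, all four terms have a pole at height $\pi/2$, with residues $\pm\frac12$. Each value among the $\lambda^*_{xz}$ must therefore occur an even number of times. The three ways of pairing the four cells are cases 1, 2 and 3. ∎

## Appendix B. Expansion of the gain

We prove Lemma 3 by evaluating the three terms of (4).

Let $I_i\in\mathbb R^8$ indicate the cell of unit $i$, with mean $P^i$ and covariance $\Gamma^i$. Let $\hat P$, $P$ and $\Gamma$ be their respective averages over $i$. Let $\Psi$ map a strictly positive distribution of $(X,Z,Y)$ to $\zeta=(s,\xi,\omega,\delta)$. Here $\delta$ is the correlation of $X$ and $Z$, and the other coordinates are computed from the two marginals and the conditionals of $Y$. Put $J=D\Psi(P)$ and $\Sigma=J\Gamma J^\top$, whose $\xi$ block is $\Omega$.

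The linear part of $\hat\delta$ is $\Delta/(N\sqrt{p_0p_1r_0r_1})$. The variable $\Delta$ is uncorrelated with every $S_{xz}$, and also with $\hat r_1$ because $\sum_i(X_i-p_1)=0$. So the $\delta$ row of $\Sigma$ is $(0,\dots,0,1)$ at every $\theta$, and the $\delta$ row of $\dot\Sigma$ vanishes.

Write $\Phi=f_N(\hat\zeta)=h(\hat P)$, where $f_N$ is the product of $\chi$ and $f$ in (5). For large $N$, the function $h$ is supported in a fixed compact set of strictly positive distributions. Its derivatives of order $n$ are $O(N^{n/2})$.

The functions $f_N$, $\partial_sf_N$, $N^{-1/2}\nabla f_N$ and $N^{-1}\nabla^2f_N$ are uniformly bounded and uniformly Lipschitz in $\sqrt N(\hat\zeta-\zeta)$. Moreover
$$\sqrt N(\hat\zeta-\zeta)=J\sqrt N(\hat P-P)+o_P(1).$$
In expectations of these functions times polynomials in $\sqrt N(\hat P-P)$, we may therefore linearise $\hat\zeta$ and replace $\sqrt N(\hat P-P)$ by an $\mathcal N(0,\Gamma)$ vector, at a cost of $o(1)$. This follows from bounded moments and the central limit theorem, and applying it along convergent sequences of parameters gives uniformity on compact sets. In the same way we may replace $\hat s$ by $s$ and the factor $\chi$ by $\chi_N$.

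**The Undifferentiated Terms.** The replacement immediately gives $E\Phi^2=\chi_N^2\mathbb Ef^2+o(1)$.

The score $N^{-1/2}u\ell$ is linear in $\sqrt N(\hat P-P)$, and their covariance is $uP$. So its covariance with the linear part of $\sqrt N(\hat\xi-\xi)$ is $u\xi=a(\theta)$, and it is uncorrelated with $\Delta$. Lemma 1 and Gaussian integration by parts give
$$E[\Phi W]=\chi_N\,\mathbb E\big[U\,a(\theta)\cdot\nabla_yf\big]+o(1).$$

**The Derivative of the Mean.** Here we must differentiate before passing to the limit. Let $Q^i=\hat P-(I_i-P^i)/N$, which is independent of $I_i$, and let $\mathbf 1_n$ indicate cell $n$. By the product rule,
$$\partial_sEh(\hat P)=\sum_i\sum_n\dot P^i_n\,E\,h\Big(Q^i+\frac{\mathbf 1_n-P^i}{N}\Big).$$
We expand to second order around $Q^i$, using
$$\sum_n\dot P^i_n=0,\qquad\sum_n\dot P^i_n(\mathbf 1_n-P^i)=\dot P^i,\qquad\sum_n\dot P^i_n(\mathbf 1_n-P^i)(\mathbf 1_n-P^i)^\top=\dot\Gamma^i .$$
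The total remainder is $O(N\cdot N^{-3}\cdot N^{3/2})=O(N^{-1/2})$.

We may then replace $Q^i$ by $\hat P$ with an error of the same order. For the first derivative, $\hat P-Q^i$ is centred, independent of $Q^i$ and $O(1/N)$, so $E\,Dh(\hat P)-E\,Dh(Q^i)=O(N^{-1/2})$. For the second derivative, the bound on $D^3h$ suffices. Thus
$$\partial_sE\Phi=E\Big[Dh(\hat P)\dot P+\frac1{2N}\,\dot\Gamma:D^2h(\hat P)\Big]+O(N^{-1/2}).$$

Only the coordinate $s$ changes along the curve, so $J\dot P$ is the unit vector in that coordinate. On the support of $h$,
$$D\Psi(\hat P)\dot P=J\dot P+\dot J(\hat P-P)+O(|\hat P-P|^2).$$
The chain rule now gives
$$\partial_sE\Phi=E\Big[\partial_sf_N(\hat\zeta)+\nabla f_N(\hat\zeta)^\top\dot J(\hat P-P)+\frac1{2N}(J\dot\Gamma J^\top):\nabla^2f_N(\hat\zeta)\Big]+o(1).$$
After the Gaussian replacement, integration by parts turns the middle term into the expectation of $N^{-1}(\dot J\Gamma J^\top):\nabla^2f_N$. Since the Hessian is symmetric, the last two terms combine to $(2N)^{-1}\dot\Sigma:\nabla^2f_N$.

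In this expression, any derivative falling on $\chi$ or on the argument $s$ contributes $O(N^{-1/4})$. The $\delta$ row and column of $\dot\Sigma$ vanish. Only the $\xi$ block remains, so
$$\partial_sE\Phi=\chi_N\,\mathbb E\Big[\partial_sf+\tfrac12\,\dot\Omega:\nabla_y^2f\Big]+o(1).$$
Substituting the three terms into (4) gives (6). ∎
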